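# The Critical Drift for Polynomial Regret Concentration of UCB under Time-Varying State Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Tree Search (MCTS) with a polynomial exploration bonus has polynomially concentrated regret when the transition probabilities are fixed. Cömer et al. (2025), who proved this, leave time-varying probabilities open. We determine how far their guarantee extends. Consider a tree of horizon $H\ge2$ whose optimal actions never change and always lead by a margin $\Delta$, and let $n^\rho$ be the scale of the regret for fixed probabilities. If the probabilities move by at most $\kappa/(t\log t)$ at simulation $t$, the guarantee survives for $\kappa<\Delta/(H\log(1/\rho))$ and can fail for every larger $\kappa$. When $\kappa$ is a large constant multiple of $\Delta$, the regret can be linear, even at horizon two and with all probabilities bounded away from zero. A single bandit, in contrast, tolerates drift of order $\Delta/t$. Without a margin, the worst asymptotic average regret is exactly $\min\{1,H\kappa\log(1/\rho)\}$.

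## Introduction

MCTS (Kocsis and Szepesvári 2006) is a standard method for planning with a simulator. It runs an Upper Confidence Bound (UCB) rule at every state of a search tree. Shah, Xie, and Xu (2020) showed that a polynomial bonus makes its regret concentrate when transitions are deterministic. Cömer et al. (2025) carried this over to random transitions with fixed probabilities, and named probabilities that change over time as the next case to study.

Suppose, then, that the ice in FrozenLake slowly changes while the search runs. Suppose also that the best move in every state stays the same and keeps a clear lead. Does the guarantee still apply? How slow must the change be?

We answer with an exact threshold. For the common bonus proportional to $t^{1/4}/s^{1/2}$, the environment may move by any fixed amount below $\Delta/H$ each time the number of simulations is *squared*. Any larger amount admits a counterexample. Moreover, a total variation of $O(\log\log n)$ over $n$ simulations can cause linear regret although the optimal policy never changes. A single layer tolerates variation of order $\log n$, so the loss comes from stacking layers.

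The next section fixes notation. We then state the results, outline the main proof, and discuss implications and earlier work. The appendix contains complete proofs.

## Preliminaries

### Monte Carlo Tree Search

We work on a finite tree. Each non-terminal state has finitely many arms (actions), and each arm leads to a random child state. Terminal states carry fixed rewards in $[0,1]$. Finitely valued random rewards can be folded into the last transition. The *height* of a state is the largest number of arms on a path from it to a terminal state. The horizon $H$ is the height of the root.

Simulation $t$ runs from the root to a terminal state and collects the reward $X_t$. After $t$ simulations, state $v$ has $N_v(t)$ visits and arm $i$ has $T_i(t)$ pulls. The total rewards of these simulations are $S_v(t)$ and $S_i(t)$.

**Upper Confidence Bound:** The index of arm $i$ at state $v$ is

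$$U_i(t)=\frac{S_i(t)}{T_i(t)}+B_{N_v(t),T_i(t)},\qquad B_{N,s}=c\,N^b s^{-a}, \tag{1}$$

and it is infinite if $T_i(t)=0$. Initially and after each visit, a state selects an arm of largest index, breaking ties at random. It plays this *preferred* arm at its next visit.

In the notation of Cömer et al., $c=\beta^{1/\xi}$, $b=\alpha/\xi$ and $a=1-\eta$. We put

$$\rho=b/a,\qquad L=\log(1/\rho).$$

Their conditions imply $0<b<a\le\frac12$ and $\frac12\le\rho<1$, which is all we assume. The constant $c>0$ is arbitrary and may depend on the state.

### Regret and Regret Concentration

Let $V_t(v)$ and $Q_t(i)$ be the optimal state and arm values under the transition probabilities of simulation $t$. Write $V_t$ for the value of the root. The regret is $R_n=\sum_{t\le n}(V_t-X_t)$. It *concentrates with exponent* $\xi''$ if, for some $\beta''$,

$$\mathbb P\big(|R_n|\ge n^\rho z\big)\le \beta''/z^{\xi''}\qquad\text{for all } n,z\ge1. \tag{2}$$

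For fixed probabilities, this is the conclusion of Cömer et al., with $\eta''=\rho$. Their induction over layers gives any desired $\xi''$ for suitable constants $c$.

## Theoretical Analysis

**Time-Varying Transitions:** In simulation $t$, arm $i$ leads to child $j$ with probability $p^i_j(t)$. These probabilities are chosen in advance and do not react to the search. Their *drift* is

$$D_t=\max_{\text{paths}}\ \sum_{i\text{ on the path}}\ \frac12\sum_j\big|p^i_j(t+1)-p^i_j(t)\big|,$$

where paths run from the root to a terminal state. No optimal value changes by more than $D_t$ in step $t$.

**Assumptions:** We use two conditions.

1. (**Drift**): The tree has *drift rate* $\kappa$ if $D_t\le\kappa/(t\log t)$ for all $t\ge2$.
2. (**Stability**): The tree is *$\Delta$-stable* if every non-terminal state has an arm $i^*$ such that $Q_t(i^*)\ge Q_t(i)+\Delta$ for all its other arms $i$ and all $t$.

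Stability is the time-varying form of the usual assumption $\Delta_{\min}>0$. Our positive results need their drift bounds only for large $t$.

**Theorem 1.** *Let $\Delta>0$ and $\kappa^*=\Delta/(HL)$.*

1. *(Concentration): On every $\Delta$-stable tree of horizon $H$ with drift rate $\kappa<\kappa^*$, the regret concentrates with every exponent.*
2. *(Sharpness): Let $H\ge2$, $\Delta<\frac12$ and $\kappa>\kappa^*$. There is a $\Delta$-stable tree of horizon $H$ with drift rate $\kappa$ on which (2) fails for all $\xi''>\xi_0$. The finite number $\xi_0$ depends only on $H,\Delta,\kappa,\rho$.*
3. *(Linear regret): There are $C_0,\Delta_0>0$, depending only on $a$ and $b$, with the following property. For each $\Delta\le\Delta_0$ there is a $\Delta$-stable tree of horizon two, with drift rate $C_0\Delta$ and all transition probabilities at least $1/18$, on which with positive probability*
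$$\liminf_{n}\frac{R_n}{n}\ge\frac{\Delta}{18}\qquad\text{and}\qquad\limsup_n\frac{T_{A'}(n)}{n}=1 .$$
*Here $A'$ is the suboptimal arm of the root.*

The example in part 2 uses a polynomially rare event and a transition probability that is sometimes zero. Part 3 shows that the order $1/(t\log t)$ depends on neither feature.

If the optimal policy may change, the worst error can be computed exactly.

**Theorem 2.** *Let $H\ge1$ and $\kappa>0$. On every tree of horizon $H$ with drift rate $\kappa$, almost surely*

$$\limsup_n R_n/n\le\min\{1,H\kappa L\}.$$

*For every $\varepsilon>0$ there is such a tree on which, almost surely, $\limsup_n R_n/n\ge\min\{1,H\kappa L\}-\varepsilon$.*

A single stable layer tolerates much faster drift.

**Theorem 3.** *Let $H=1$. If the tree is $\Delta$-stable and $D_t\le\kappa/t$ with $\kappa<\Delta$, the regret concentrates with every exponent. Conversely, there is $C_1=C_1(b)$ such that, for all small $\Delta$, some $\Delta$-stable instance with $D_t\le C_1\Delta/t$ has $\limsup_nR_n/n\ge\Delta$ almost surely.*

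## Proof Sketch of Theorem 1

**Key Idea:** An arm that looks bad receives about $N^\rho$ of the $N$ visits to its state. Hence $s$ misleading samples, located $h$ layers down, can influence the search for $s^{\rho^{-h}}$ visits. At time $n$, the search still depends on the whole window $[n^{\rho^H},n]$. The drift over this window is $H\kappa L$.

**Step 1: Bounding the Memory.** Every index is nearly as large as the value of its arm under the least favorable probabilities in the window. If $H\kappa L<\Delta$, each further pull of a suboptimal arm therefore pushes its empirical mean down. This allows only $O(n^\rho)$ pulls.

**Step 2: Changing an Unvisited Subtree.** We close the entrance to a subtree and raise all its values by slightly more than $\Delta$. The optimal actions stay the same, but the suboptimal ones now pay more than the optimal ones used to. If the deepest state happens to be due for exploration when the entrance reopens, the search abandons the optimal path for a long time.

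**Step 3: Sustaining the Error.** With positive transition probabilities, the search must close the entrance itself. A misled subtree hides part of the value of the optimal root arm, so the root can be drawn away from that arm. During this interruption, another subtree changes unobserved. Nine subtrees in rotation sustain the error forever.

**Conclusion:** Steps 1 and 2 meet at $H\kappa L=\Delta$, and Step 3 gives linear regret.

## Practical Implications

A search that keeps its statistics while its simulator changes is not protected by a stable optimal policy. Raising the exploration constant does not help either, since none of our thresholds depends on $c$.

Discarding old statistics does help. If the search restarts at every power of two and $D_t=o(1/t)$, then Lemma 4 with $s=0$, applied to each block, gives vanishing expected average regret on every tree. Our lower bounds thus concern the unmodified algorithm and are not information-theoretic. They are also asymptotic: the examples need far more simulations than a typical search uses.

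## Related Work

Polynomial bonuses in stochastic trees were also analyzed by Auger, Couëtoux, and Teytaud (2013) and by Dam, Maillard, and Kaufmann (2024). There, as in Shah et al. and Cömer et al., returns are non-stationary because deeper states are learning, while the environment is fixed. Our chains of states come from Coquelin and Munos (2007) and Orseau and Munos (2024). So does the observation that visit counts shrink by a power at each layer, which they use to prove long transients on fixed trees.

Garivier and Moulines (2008) showed that policies with little exploration miss abrupt changes. The closest lower bounds are those of Mendelson and Tadmor (2025), who use the inertia of empirical means to force linear regret on UCB with one change point. We exploit the same inertia, but with vanishing drift and an unchanging optimal policy. Allesiardo, Féraud, and Maillard (2016) study bandits with a fixed best arm and moving means. They defeat round-robin elimination by rapid oscillation and observe UCB failing in experiments. The persistence argument in Step 2 resembles Boone's (2023) analysis of repeated suboptimal pulls.

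Algorithms designed for change tolerate far more variation (Besbes, Gur, and Zeevi 2014; Cheung, Simchi-Levi, and Zhu 2020; Krishnamurthy and Gopalan 2021). Zhang, Imani, and Lan (2026) adapt the depth and budget of MCTS to a drifting model. We know of no earlier drift threshold for the unmodified search.

## Discussion and Conclusion

The assumption of fixed transition probabilities can be relaxed up to the drift $\Delta/(H\log(1/\rho)\,t\log t)$, and for $H\ge2$ no further. We have not settled the boundary case $\kappa=\kappa^*$, and we have not optimized $C_0$ or $C_1$. It would also be useful to find the fastest drift that any tree search can tolerate while retaining (2).

# Appendix

## List of Symbols

- $\mu_i(t)$ is the *yield* of arm $i$: the expected reward in simulation $t$ of playing $i$ and then following the currently preferred arms. Always $\mu_i(t)\le Q_t(i)$.
- $\Phi_i^y(t)=S_i(t)-yT_i(t)+cN_v(t)^bT_i(t)^{1-a}$, where $v$ is the state of $i$. It equals $T_i(t)(U_i(t)-y)$ when $T_i(t)\ge1$. Its last term, the *bonus term*, never decreases.
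- $\Lambda_t=Z\log(t+2)$ is the noise level from Lemma 1.
- $C$ denotes constants that may change from line to line. They depend on the tree and on fixed parameters, but never on time or on $Z$.

## Proof of Theorem 1

### Estimates for One Arm

**Lemma 1.** *There is a random variable $Z\ge1$ with $\mathbb P(Z>z)\le Ce^{-z}$, where $C$ depends only on the size of the tree, such that the following holds for all arms $i$, times $s<t$ and $\gamma>0$. If $i$ has $k$ pulls in $(s,t]$, then the sum of $X_u-\mu_i(u)$ over these pulls is at most $\gamma k+\Lambda_t/\gamma$ in absolute value. The same holds for $\mathbf 1\{\text{child } j\text{ is drawn}\}-p^i_j(u)$.*

*Proof.* Number the pulls of $i$, using zero terms for pulls that never occur. The terms are martingale differences bounded by one. By the Azuma–Hoeffding inequality, the sum of the $k$ terms ending with the $l$-th exceeds $2\sqrt{kz\log(l+2)}$ in absolute value with probability at most $2(l+2)^{-2z}$. For $z\ge2$, take a union bound over all $k\le l$, arms and children. Finally, use $l\le t$ and $2\sqrt{k\Lambda_t}\le\gamma k+\Lambda_t/\gamma$. ∎

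Given $Z$, the remaining lemmas hold path by path, so they also apply at random times.

**Lemma 2.** *Let $i$ be an arm of $v$, and let $y\le1$.*

*(a) If $U_i\ge y$ just before the last pull of $i$ up to time $t$, then $\Phi^y_i(t)\ge-1$.*

*(b) If $\mu_i\ge y+\gamma$ on $(s,t]$, then $S_i-yT_i$ decreases by at most $\Lambda_t/\gamma$ between $s$ and $t$. Moreover, $U_i(t)\ge y$ provided that $N_v(t)\ge C(T_i(s)+\Lambda_t)^{1/\rho}$.*

*(c) Once $N_v\ge C$, we have $T_i\ge N_v^\rho/C$. The index $U_i$ then decreases only when $i$ is pulled, and by at most $CN_v^{-\rho}$.*

*Proof.* (a) One pull lowers $S_i-yT_i$ by at most one.

(b) The first claim is Lemma 1. Applied with $\gamma/2$, that lemma also gives $S_i\ge yT_i$ when $T_i(t)\ge C'(T_i(s)+\Lambda_t)$, for a suitable constant $C'$. For smaller $T_i(t)$, the condition on $N_v$ makes the bonus at least one.

(c) Let $v$ have $K$ arms. Just before the last pull of its most pulled arm, that arm had at least $N_v/K-1$ pulls, and hence an index of at most two. The bonus of $i$ was then at most two, which gives the bound on $T_i$. In particular, the bonus stays bounded, so a pull lowers both the mean and the bonus by $O(1/T_i)$. ∎

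The next lemma holds because a bounded empirical mean cannot be pushed in one direction for long.

**Lemma 3.** *Fix $\gamma>0$.*

*(a) If $\mu_i(t)\le U_i(t-1)-\gamma$ at every pull of $i$ in $(s,n]$, then $T_i(n)\le C\big(T_i(s)+N_v(n)^\rho+\Lambda_n\big)$.*

*(b) If $\mu_i(t)\ge U_i(t-1)+\gamma$ at every such pull, then $T_i(n)\le C(T_i(s)+\Lambda_n)$.*

*Proof.* (a) Let $k_0=\lceil C'(T_i(s)+N_v(n)^\rho+\Lambda_n)\rceil$. Choose $C'\ge1$ so large that $k_0\ge4\Lambda_n/\gamma$ and the bonus is at most $\gamma/2$ at all counts from $k_0$ on. Let $\bar Y_k$ be the mean of the first $k$ rewards of $i$, and let $\nu_k$ be the $k$-th reward minus its yield. For $k_0<k\le T_i(n)$,

$$\bar Y_k-\bar Y_{k-1}\le\frac{\nu_k-\gamma/4}{k}-\frac{\gamma}{4k}.$$

By Lemma 1, the partial sums of $\nu_k-\gamma/4$ starting at $k_0+1$ are at most $k_0$. Summation by parts bounds the sum of the first terms on the right by one. Since $\bar Y_k\in[0,1]$, we get $\frac\gamma4\sum_{k_0<k\le T_i(n)}1/k\le2$. Thus $T_i(n)\le e^{8/\gamma}(k_0+1)$.

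(b) Reverse the signs. The bonus now works in our favor, so the term $N_v(n)^\rho$ is not needed. ∎

### Induction Over Layers

**Lemma 4.** *Fix $\varepsilon>0$. For $0\le s<n$, put $M=s+\Lambda_n$ and $\omega=\sum_{s<u<n}D_u$. Let $v$ have height $h$, let $i$ be one of its arms, and let $t\le n$. Then*

$$U_i(t)\ge Q_n(i)-\omega-\varepsilon\qquad\text{whenever } N_v(t)\ge CM^{\rho^{-h}}, \tag{3}$$

$$S_v(t)\ge\big(V_n(v)-\omega-\varepsilon\big)N_v(t)-CM^{\rho^{-h}}. \tag{4}$$

*Only the drift within the subtree of $v$ needs to be counted in $\omega$.*

*Proof.* We use robust values in the sense of Iyengar (2005). Let $\underline V$ equal the reward at terminal states, and set

$$\underline Q(i)=\min_{s<u\le n}\sum_jp^i_j(u)\underline V(j),\qquad \underline V(v)=\max_i\underline Q(i).$$

The difference $Q_n(i)-\underline Q(i)$ is at most the total variation accumulated by arm $i$ in the window, plus $\max_j(V_n(j)-\underline V(j))$. Unrolling this along a path bounds it by $\omega$. It therefore suffices to prove (3) and (4), for every $\varepsilon$, with $\underline Q$ and $\underline V$ in place of $Q_n-\omega$ and $V_n-\omega$.

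**Induction Start.** At terminal states, (4) is immediate.

**Induction Step.** Put $M'=M^{\rho^{-(h-1)}}\ge M$. Sum (4) over the children of $i$, and estimate their visit counts by Lemma 1. At most $s$ pulls precede the window. With sufficiently small tolerances in both estimates,

$$S_i(t)\ge(\underline Q(i)-\varepsilon/4)\,T_i(t)-CM'.$$

If $T_i(t)\ge4CM'/\varepsilon$, the mean of $i$ is at least $\underline Q(i)-\varepsilon/2$. Otherwise its bonus is at least one as soon as $N_v(t)\ge N_0:=C'(M')^{1/\rho}$. This proves (3) with $\varepsilon/2$.

Now let $y=\underline V(v)-\varepsilon/2$. After $N_0$ visits, every arm that is pulled has index at least $y$. By Lemma 2(a), each arm thus satisfies either $T_i\le N_0+1$ or $S_i\ge yT_i-1-cN_v^{1-a+b}$. Summing over the arms gives (4), because $1-a+b<1$. ∎

### Concentration Below the Threshold

Telescoping along each simulated path gives

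$$R_n=G_n+W_n. \tag{5}$$

Here $G_n\ge0$ is the sum of the gaps $V_t(v)-Q_t(i)$ over all pulls. The martingale $W_n$ is the sum of $Q_t(i)-V_t(j)$ over all transitions. It has at most $Hn$ increments, each bounded by one.

*Proof of part 1.* Put $\gamma=(\Delta-H\kappa L)/3$. Apply Lemma 4 to the window $(s,t]$ with $s=\lfloor t^{\rho^H}/\log t\rfloor$. Its drift satisfies

$$\omega\le\kappa(\log\log t-\log\log s)=H\kappa L+o(1). \tag{6}$$

For $t\ge C$, the optimal arm of a state of height $h$ therefore has

$$U_{i^*}(t-1)\ge V_t(v)-\Delta+\gamma\qquad\text{whenever } N_v(t-1)\ge C(s+\Lambda_t)^{\rho^{-h}}.$$

At the root, the condition holds for all $t\ge CZ^C$. Every other state has $h\le H-1$, so for $t\le n$ the condition holds after $C(n^\rho+\Lambda_n^C)$ visits. From then on, Lemma 3(a) applies to every suboptimal arm. Hence $G_n\le CZ^Cn^\rho$.

All moments of $Z$ are finite, and $W_n/\sqrt n$ is uniformly sub-Gaussian. Since $\rho\ge\frac12$, (2) follows for every $\xi''$. ∎

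### Chains

A *chain* of length $m$ has states $v_m,\dots,v_1$, each with two arms, *stop* and *go*. Stop at $v_h$ ends the simulation with mean reward $d_h$. For $h\ge2$, go leads to $v_{h-1}$. Go at $v_1$, called the *prize*, ends the simulation with mean reward $x$. Unless stated otherwise these rewards are Bernoulli, so $d_h$ and $x$ are transition probabilities.

**Lemma 5.** *Let $\varepsilon>0$ and $N\ge N_{v_m}(s)+\Lambda_n$. Suppose that throughout $(s,n]$:*

- *$d_h=d+h\varepsilon$ for all $h$;*
- *stop is preferred at $v_1$;*
- *for $h\ge2$, stop at $v_h$ has index at least $d_h-\varepsilon/2$ whenever $N_{v_h}\ge N$.*

*Then $N_{v_1}(n)\le C\big(N+N_{v_m}(n)^{\rho^{m-1}}\big)$.*

*Proof.* For $h\ge2$, go at $v_h$ has yield at most $d_{h-1}$. Lemma 3(a) gives $N_{v_{h-1}}(n)\le C(N+N_{v_h}(n)^\rho)$. Iterate over $h$. ∎

**Lemma 6.** *Fix $d<x$. Suppose that the prize has mean $x$ and all stop arms have mean $d$ throughout $(s,t]$. Let $N=N_{v_m}(t)$, and assume $(s+\Lambda_t)^{\rho^{-m}}=o(N^\rho)$. Then at time $t$:*

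- *every stop arm has $\Theta(N^\rho)$ pulls;*
- *the prize has $N-O(N^\rho)$ pulls, and its mean and index are $x+o(1)$;*
- *stop at $v_1$ has mean $d+o(1)$ and bonus at least $x-d-o(1)$.*

*Proof.* Fix a small $\varepsilon>0$. By (3), each go arm has index at least $x-\varepsilon$ after $o(N^\rho)$ visits to its state. Lemmas 3(a) and 2(c) now give the counts, and Lemma 1 gives the means. The last pull of stop at $v_1$ came after $\Omega(N^\rho)$ visits, so Lemma 2(a) applies with $y=x-\varepsilon$. Since $\varepsilon$ is arbitrary, this gives the bound on the bonus. ∎

### Failure Above the Threshold

*Proof of part 2.* Let $m=H-1$. Since $\kappa>\kappa^*$, we can choose $\varepsilon>0$ and $\tau$ with

$$2\Delta+m\varepsilon<1,\qquad \sigma:=e^{(\Delta+m\varepsilon)/\kappa}<\rho^{-H},\qquad \rho\sigma<\tau<\min\{\sigma,\rho^{-m}\}.$$

The root has one arm. It enters a chain of length $m$ with probability $q_t$ and otherwise pays zero. The chain moves along the line segment between two configurations:

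$$\text{low: } d_h=0,\ x=\Delta;\qquad\qquad\text{high: } d_h=\Delta+h\varepsilon,\ x=2\Delta+m\varepsilon .$$

The tree is $\Delta$-stable along this segment.

**The schedule.** We define infinitely many epochs in turn. An epoch starts at some time $s$, with $q=0$ and the chain low.

Imagine visiting the low chain forever from time $s$ on. Let $E_N$ be the event that stop is preferred at $v_1$ after $N$ further visits. By Lemma 2(c), infinitely many $E_N$ occur. By the Borel–Cantelli lemma, $\mathbb P(E_N)\ge N^{-2}$ for infinitely many $N$. Choose a large such $N\ge e^s$, and set

$$t_1=2\lceil N\log^2N\rceil,\qquad t_2=\lceil t_1^\sigma\rceil,\qquad n=2t_2.$$

The epoch has four phases, and $q=0$ outside the first and third.

1. On $[t_1/2,t_1]$, let $q_t$ rise linearly from zero and fall back symmetrically, with $\sum q_t=N$.
2. On $[t_1,t_2]$, move the chain to high, linearly in $\log\log t$.
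3. On $[t_2,n]$, let $q_t$ rise and fall in the same way, with $\sum q_t=t_1^\tau$.
4. Return the chain to low at drift rate $\kappa$.

The slopes in phases 1 and 3 are $O(N/t_1^2)$ and $O(t_1^\tau/t_2^2)$, which are both $o(1/(t\log t))$. In phase 2, each path contains at most one changing arm, and it moves by at most $\Delta+m\varepsilon=\kappa\log\sigma$. So the tree has drift rate $\kappa$.

**A polynomially likely event.** A sum of independent Bernoulli variables whose mean is an integer has a mode at that mean (Darroch 1964). Phase 1 therefore contains exactly $N$ visits with probability at least $1/(t_1+1)$. This is independent of the randomness inside the chain.

We require exactly $N$ visits and the event $E_N$. We also require that all running averages of the phase 3 rewards of stop at $v_1$ exceed $\Delta+\varepsilon/2$. These rewards are fresh independent variables of mean $\Delta+\varepsilon$. A random walk with positive drift stays positive with positive probability, so this last requirement costs only a constant factor.

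Finally, we require that $Z\le\log^2N$, that $|W_n|\le\sqrt n\log n$, and that phase 3 contains between $t_1^\tau/2$ and $2t_1^\tau$ visits. Each of these fails with probability smaller than every power of $1/N$. For large $N$, all requirements thus hold together with probability at least $N^{-4}$.

**On this event the prize is not pulled in phase 3.** The conclusions of Lemma 6 hold at $t_1$, and hence at $t_2$. By Lemma 2(b), stop at $v_h$ has index at least $d_h-\varepsilon/2$ in phase 3 whenever $N_{v_h}\ge CN$. As long as stop has remained preferred at $v_1$, Lemma 5 gives

$$N_{v_1}\le C\big(N+t_1^{\tau\rho^{m-1}}\big)=o(N^{1/\rho}).$$

After $k$ further visits to $v_1$, the index $y_k$ of the prize is therefore still $\Delta+o(1)$.

At time $t_2$, let $v_1$ have $N_0$ visits, and let its stop arm have $T_0$ pulls and total reward $S_0$. Write $Y_1,Y_2,\dots$ for the new rewards of this arm. After $k\ge1$ new pulls,

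$$\Phi^{y_k}_{\rm stop}\ \ge\ \sum_{l\le k}(Y_l-y_k)+T_0\Big[\frac{S_0}{T_0}+B_{N_0+k,T_0}-y_k\Big].$$

The sum is positive by the requirement on running averages. The bracket is nonnegative at $k=0$, by $E_N$. It increases with $k$, because $T_0$ is smaller than the count of the prize. So stop remains preferred, and the claim follows by induction on time.

Every visit in phase 3 thus adds at least $\Delta$ to $G_n$. Since $\tau>\rho\sigma\ge\sigma/2$, we obtain

$$R_n\ge\Delta t_1^\tau/3=n^\rho N^{\tau-\rho\sigma+o(1)}$$

with probability at least $N^{-4}$, in every late epoch. This contradicts (2) for all $\xi''>\xi_0:=4/(\tau-\rho\sigma)$. ∎

### Linear Regret with Positive Transition Probabilities

Fix $\lambda$ with $(3/2)^b\lambda>\lambda+1$. Put $w=(\lambda+2)\Delta$, and assume $w\le1/360$. A *trap* is a chain of length one. We use three configurations of a trap, all $\Delta$-stable.

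| Configuration | Prize $x$ | Stop $d$ |
|---|---|---|
| resting | $\frac12+\lambda\Delta$ | $\frac12$ |
| sprung | $\frac12+w$ | $\frac12+w-\Delta$ |
| raised | $\frac12+90w$ | $\frac12+w-\Delta$ |

**Lemma 7.** *Suppose that a resting trap satisfies the hypotheses of Lemma 6 after $N$ visits. Suppose that its next $\lceil N/2\rceil$ visits find it sprung and that $d$ then stays unchanged. From that point on, stop is preferred whatever $x$ does, as long as the trap has $o(N^{1/\rho})$ visits and $\Lambda_t=o(N^\rho)$.*

We call such a trap *locked*.

*Proof.* Let $y=\frac12+(\lambda+0.9)\Delta$, and let $T_0=\Theta(N^\rho)$ be the count of stop after $N$ visits. By Lemmas 6 and 2(b), stop satisfies $S-yT\ge-(\lambda+0.9+o(1))\Delta T_0$ from then on. After $3N/2$ visits, its bonus term is at least $((3/2)^b\lambda-o(1))\Delta T_0$. So its index exceeds $y$.

By then the prize has at most $\lceil N/2\rceil$ new pulls, so its mean is at most $\frac12+(\lambda+\frac23)\Delta+o(1)$. Its bonus stays $o(1)$. Its index therefore stays below $y$. ∎

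*Proof of part 3.* The root has two arms. Arm $A$ enters each of nine traps with probability $1/18$. It pays one with probability $\frac14+f_t$ and zero with probability $\frac14-f_t$. Arm $A'$ pays a Bernoulli reward of mean $\frac12+f'_t$.

**The schedule.** Up to a large time $t_1$, all traps rest and $(f,f')=(w,-2w)$. Cycle $k$ occupies $[t_k,t_{k+1}]$, where $\log\log t_{k+1}=\log\log t_k+L/3$. Trap numbers are read modulo nine. Each cycle has eight stages of equal length in $\log\log t$, and all changes are linear in $\log\log t$.

1. Raise $f'$ to $2w$.
2. Lower $f$ to $-2w$.
3. Wait.
4. Move trap $k$ from resting to sprung, and raise $f$ to $w$.
5. Lower $f'$ to $-2w$.
6. Wait.
7. Move trap $k$ to raised, and move trap $k-1$ from raised to sprung.
8. Return trap $k-1$ to resting.

In cycle 1, omit the instructions for trap $k-1$. The drift rate is $O(w/L)$, and all transition probabilities are at least $1/18$.

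The tree is $\Delta$-stable from $t_2$ on. In stages 1–6, the raised trap gives $Q_t(A)\ge\frac12-2w+5w\ge Q_t(A')+w$. In stages 7 and 8 we have $f-f'=3w$.

Fix $z_0$ with $\mathbb P(Z\le z_0)\ge\frac12$, and work on this event. By Lemma 1, $z_0$ can be chosen independently of $t_1$. All $o(1)$ terms below are then uniformly small when $t_1$ is large. We prove two claims by induction over the cycles:

- $T_{A'}(t_k)=o(t_k)$;
- trap $k$ is locked from the end of stage 6 of cycle $k$ through stage 7 of cycle $k+1$.

A prize exceeds $\frac12+w$ only within these locked periods. So, as long as the claims have held,

$$\tfrac12+f_t\le\mu_A(t)\le\tfrac12+f_t+\tfrac w2. \tag{7}$$

**Both root indices stay above $\frac12-\frac w2$.** At $t_1$, Lemma 2 shows that both are at least $\frac12-o(1)$, and Lemma 3(a) gives $T_{A'}(t_1)=o(t_1)$.

In each stage, one arm has yield at least $\frac12+w$ throughout. This is $A'$ in stages 2–4 and $A$ in the others. Suppose that both indices are at least $y\le\frac12$ at the start $s$ of a stage. By Lemma 2(b,c), the index of this arm stays above $y-C\Lambda_ss^{-\rho}$. The other index falls only when it is the larger one, and then by at most $Cs^{-\rho}$. These losses sum to $o(1)$ over all stages.

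**Arm $A$ is not pulled in stage 4.** In stage 3, its yield is at most $\frac12-\frac32w$. Lemma 3(a) gives $T_A(t)=o(t)$ at the end of that stage. Hence $A'$ has mean $\frac12+2w+o(1)$ throughout stage 4.

By (7), the mean of $A$ is at most $\frac12+\frac32w+o(1)$. Its bonus is $o(1)$, because $T_A\ge t_k/2$ and $t_{k+1}=o(t_k^{1/\rho})$. So $A'$ has the larger index, and trap $k$ changes without being visited.

**Trap $k$ becomes locked.** When stage 4 starts, this trap has $N\ge t_k/20$ visits. It has rested either from the beginning or since $t_{k-7}=t_k^{\rho^{7/3}}$. Since $t_k^{\rho^{4/3}}=o(N^\rho)$, Lemma 6 applies.

In stages 6–8, Lemma 3(a) applies to $A'$. It gives $T_{A'}(t)=o(t)$ from the end of stage 6 until $t_{k+1}$. By the end of stage 6, trap $k$ has therefore received far more than $2N$ visits. As $t_{k+2}=o(N^{1/\rho})$, Lemma 7 keeps it locked for the required period. This completes the induction.

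After $t_2$, some trap is always locked. Both root arms then have yield at most $V_t-\Delta/18$, so Lemma 1 gives $\liminf R_n/n\ge\Delta/18$. Also, $T_{A'}(t)/t\to1$ along the ends of the third stages.

It remains to make the tree stable before $t_2$. Replace the earlier transition probabilities by those at $t_2$. All probabilities are positive, so the law of this finite initial history changes to an equivalent one. The conclusion therefore keeps positive probability. ∎

## Proof of Theorem 2

**Upper bound.** The drift bound gives $\frac1n\sum_{t\le n}V_t=V_n+o(1)$. Apply (4) at the root with $s=\lfloor n^{\rho^H}/\log n\rfloor$. Almost surely $M^{\rho^{-H}}=o(n)$, so (6) gives $\limsup R_n/n\le H\kappa L$. Also $R_n\le n$.

**Lower bound.** Choose $\varepsilon>0$ with $H^2\varepsilon<\kappa L$ and $(H+1)\varepsilon<1$. Take a chain of length $H$, modified as follows for $h\ge2$. Stop pays the fixed reward $h\varepsilon$. Go pays one with probability $q_t$ and otherwise continues to $v_{h-1}$.

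An epoch starts at time $s$ with $x=d_1=0$ and $q=(H+1)\varepsilon$. Hold this configuration until $t_0=\lceil e^s\rceil$. Then make the following changes in order, each at drift rate $\kappa$.

1. Raise $d_1$ to $\varepsilon$, finishing at time $t_1$.
2. Lower $q$ to zero, finishing at time $t_2$.
3. Raise $x$ until time $n=\lfloor t_0^{\rho^{-H}}/\log t_0\rfloor$, holding it at one if it gets there.
4. Return to the initial configuration.

The first two changes use a total drift of $\varepsilon+(H-1)(H+1)\varepsilon=H^2\varepsilon$. Hence $t_2\le t_0^\theta$ for a fixed $\theta<1/\rho$, and

$$V_n\ge\min\{1,H\kappa L-H^2\varepsilon\}-o(1). \tag{8}$$

On $(s,t_1]$, the go arms with $h\ge2$ have yield at least $(H+1)\varepsilon$. By Lemmas 2(b) and 3(a), the corresponding stop arms have $O(t^\rho)$ pulls at each $t\in[t_0,t_1]$. Lemma 1 then gives $N_{v_1}(t)\ge t/C$ on this interval.

Suppose that an arm $i$ of $v_1$ has total reward at most $s$ and is pulled when $cN_{v_1}^b\ge s$. Its index is then at most twice its bonus. So $T_i\le2^{1/a}T_{i'}$, where $i'$ is the other arm. This applies to stop up to $t_0$ and to the prize up to $t_1$. Consequently,

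$$T_{\rm prize}(t_0)\ge t_0/C,\qquad T_{\rm stop}(t_1)\ge t_1/C.$$

All but $o(t_1)$ of these stop pulls have yield $\varepsilon-o(1)$. The mean of stop at $v_1$ is therefore $\varepsilon+o(1)$ throughout $[t_1,n]$.

The index of the prize is $o(1)$ as long as it has earned no new reward and $N_{v_1}=o(t_0^{1/\rho})$. Both conditions hold at $t_2$. While stop remains preferred, Lemma 5 with $N=2t_2$ gives

$$N_{v_1}\le C\big(t_2+n^{\rho^{H-1}}\big)=o(t_0^{1/\rho}).$$

By induction on time, the prize is never preferred in $(t_2,n]$.

Since $t_2=o(n)$, the average reward at time $n$ is at most $H\varepsilon+o(1)$. This holds along the epochs on every path with $Z<\infty$. Together with (8) and a sufficiently small $\varepsilon$, it proves the claim. ∎

## Proof of Theorem 3

**Upper bound.** Let arm 1 be optimal, and put $g(t)=V_t-U_1(t-1)$. Set $\gamma=(\Delta-\kappa)/6$, and fix $\theta\in(0,1]$ with $\kappa\theta\le\gamma/2$. Call a pull of arm 1 at time $t$ *good* if $g(t)\le\kappa+3\gamma$.

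We claim that every good pull at a time $t\ge CZ^C$ is followed by another, with $g\le\kappa+4\gamma$ in between. Each relative error below is at most $C\Lambda_{2t}$ times a negative power of $t$, so it is small in this range.

Let $y=U_1(t-1)$ and $\zeta=C\Lambda_{2t}t^{-\rho}$. Every other arm $i$ has $\Phi_i^y(t-1)\le0$. Its yield is at most $y-2\gamma$ on the window $[t,(1+\theta)t]$. Suppose that it receives $k$ pulls in this window while $U_1\ge y-\zeta$. Just before the last of them, Lemma 1 gives

$$-2t\zeta\le\Phi_i^y\le-\gamma(k-1)+\Lambda_{2t}/\gamma+c(2t)^{1-a+b}.$$

Thus $k=o(t)$. We distinguish two cases.

*Case $g(t)\le\kappa+2\gamma$.* By Lemma 2(c), $U_1\ge y-\zeta$ until the next pull of arm 1. That pull therefore comes after $o(t)$ steps. Up to then $g\le g(t)+o(1)$, so the pull is good.

*Case $g(t)>\kappa+2\gamma$.* Arm 1 has yield at least $y+\kappa+\frac32\gamma$ on the window. After $k$ pulls, $\Phi_1^y\ge(\kappa+\gamma)k-2\Lambda_{2t}/\gamma$. Hence $U_1\ge y-\zeta$ and $g\le g(t)+\gamma$ on the whole window, and arm 1 receives $\theta t-o(t)$ pulls. At the last of them,

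$$U_1\ge y+(\kappa+\gamma)\frac{\theta}{1+\theta}-o(1)\ge y+\kappa\theta.$$

Since $V$ has risen by at most $\kappa\theta$, this pull is good. The claim follows.

If $(s,n]$ contains no good pull, Lemmas 2(c) and 3(b) give $n^\rho\le C(s+\Lambda_n)$. So a good pull in the range of the claim occurs by a time polynomial in $Z$. After it, $g\le\Delta-2\gamma$ forever. Lemma 3(a) gives $G_n\le CZ^Cn^\rho$, and (2) follows from (5) as before.

**Lower bound.** Use a chain of length one. Let $\lambda$ be a large constant depending on $b$, put $r_0=\lambda^{1/b}$, and assume $(\lambda+2)\Delta\le1$. An epoch starting at time $s$ proceeds as follows, with all changes linear in $t$.

1. Hold $(x,d)=(\Delta,0)$ until $N=\lceil e^s\rceil$.
2. Raise $x$ to $\lambda\Delta$ during $[N,1.01N]$.
3. Move to $(x,d)=((\lambda+2)\Delta,(\lambda+1)\Delta)$ during $[0.8r_0N,0.9r_0N]$.
4. Hold until $n=\lceil N\log N\rceil$, and return to $(\Delta,0)$ during $[n,2n]$.

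This instance is $\Delta$-stable and has $D_t=O(\lambda\Delta/t)$.

By Lemma 6, the prize is pulled at some time $N-o(N)$ with index $\Delta+o(1)$. As long as stop earns no new reward, its index at time $rN$ is therefore at most $\Delta r^b+o(1)$, for $1\le r\le r_0$. It also has only $O(N^\rho)$ pulls, since the index of the prize stays above $\Delta-o(1)$.

The mean of the prize at time $rN$ is then at least $\lambda\Delta(1-1.01/r)-o(1)$. For large $\lambda$, this exceeds $\Delta r^b$ on $[1.02,0.9r_0]$, as one sees by treating $r\le\sqrt{r_0}$ and $r\ge\sqrt{r_0}$ separately. So stop is not pulled during $[1.02N,0.9r_0N]$.

Let $T_0$ be the count of stop at time $1.02N$. By Lemma 2(a), its bonus is then at least $\Delta-o(1)$. From time $1.1r_0N$ on, its bonus term is at least

$$\big((1.1/1.02)^b\lambda-o(1)\big)\Delta T_0\ge(\lambda+1)\Delta T_0 .$$

By Lemma 2(b), its index exceeds $(\lambda+0.9)\Delta$ from then until $n$.

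The mean of the prize at time $1.1r_0N$ is at most $(\lambda+\frac6{11})\Delta+o(1)$, and its bonus stays $o(1)$ until $n$. Hence only stop is pulled in $(1.1r_0N,n]$. Almost surely, $R_n/n\ge\Delta-o(1)$ along the epochs. ∎
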